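# Modiles of large portfolios: the Esscher limit, and the possible limits for bowl-shaped losses of at most exponential growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantiles, expectiles and the modiles of Yu, Jiang and Ng minimise asymmetric absolute, quadratic and 0-1 losses, respectively. For a sum of $n$ i.i.d. integrable risks, quantiles and expectiles per risk tend to the mean. This paper shows that modiles do not diversify in this way. For every non-degenerate distribution, every level $\tau>1/2$ and every fixed window, the modile per risk converges to an Esscher premium with an explicit parameter. The limit is $+\infty$ when that premium is infinite, and no moment or smoothness condition is needed. We then consider all bowl-shaped losses of at most exponential growth. For non-lattice risks with enough exponential moments, and for a class of dependent portfolios, the minimiser per risk has only one possible limit. It is a divided difference of the cumulant generating function at two points determined by the loss. We give a necessary and sufficient condition on the loss for convergence to hold for all such portfolios. Every bounded loss in the class satisfies it.

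## 1. Introduction

Quantiles (Koenker and Bassett, 1978) and expectiles (Newey and Powell, 1987) are standard measures of the tail risk of a random variable $Y$. Both solve a problem of the form
$$\min_{\theta}\ \mathrm E\,\rho(Y-\theta).\tag{1.1}$$
At level $\tau\in(0,1)$ the loss is $\rho(u)=|\tau-\mathbf 1(u\le 0)|\,|u|^p$, with $p=1$ for quantiles and $p=2$ for expectiles. Other convex losses give the generalized quantiles of Bellini et al. (2014). Non-convex cost functions have long been allowed in forecasting (Granger, 1969).

Yu, Jiang and Ng (2023) added an $L_0$ member to this family. For fixed $h_1,h_2>0$, their *modile* solves (1.1) with
$$\rho(u)=\tau\,\mathbf 1(u>h_2)+(1-\tau)\,\mathbf 1(u<-h_1).\tag{1.2}$$
At $\tau=1/2$ it locates the modal interval of Chernoff (1964). They propose it as a tail risk measure and compare it with quantiles and expectiles. Two questions remain: which feature of the tail does a modile measure, and what happens to it when risks are pooled?

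Pooling has mainly been studied for monotone criteria. Föllmer and Knispel (2012), Knispel et al. (2021) and Nendel (2026) give conditions and rates for the premium per risk to approach the mean. Hellwig (1995) uses large deviations to study expected utility for large compounds of gambles. Zapata (2022) shows that distortion-exponential premiums converge to exponential ones, and Mu et al. (2024) classify the monotone statistics that are exactly additive. Haldane (1942) and Hall (1980) locate the mode of a sum with finite variance. These results do not cover (1.2) with $\tau\ne1/2$, or non-convex losses in general.

This paper answers both questions. For i.i.d. risks with any non-degenerate distribution and $\tau>1/2$, the modile per risk tends to the Esscher premium $\mathrm E(Xe^{\lambda X})/\mathrm Ee^{\lambda X}$ of Bühlmann (1980), possibly infinite. For non-lattice risks, $\lambda$ is the log-odds of $\tau$ divided by $h_1+h_2$. Thus a bounded loss with three values measures an exponential moment.

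The modile also points to a general law. We attach two numbers $b\le a$ to each bowl-shaped loss of at most exponential growth. For non-lattice risks with enough exponential moments and cumulant generating function $\Lambda$, the only possible limit of the minimiser per risk is
$$\frac{\Lambda(a)-\Lambda(b)}{a-b},$$
read as $\Lambda'(a)$ when $a=b$. We also characterise the losses for which this limit always exists.

Section 2 gives the limit theorems for modiles. Section 3 compares modiles with quantiles and expectiles. General losses are treated in Section 4, and Section 5 contains a numerical example. The proofs are in the Appendix.

## 2. The modile of a large portfolio and its basic properties

Let $X,X_1,X_2,\dots$ be i.i.d. and non-degenerate. Put $S_n=X_1+\dots+X_n$ and $\Lambda(s)=\ln\mathrm Ee^{sX}\in(-\infty,\infty]$. Define
$$R_n(\theta)=\mathrm E\,\rho(S_n-\theta),\qquad R_n(\pm\infty)=\rho(\mp\infty).$$
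By Fatou's lemma, $R_n$ is lower semicontinuous on $[-\infty,\infty]$, so it has a minimiser there. Throughout, $\nu_n$ denotes **any** minimiser. In Sections 2 and 3 the loss is (1.2), with $\tau,h_1,h_2$ not depending on $n$. Replacing $X$ by $-X$ and exchanging $h_1$ and $h_2$ reduces the case $\tau<1/2$ to $\tau>1/2$, so we take $\tau\ge1/2$.

Let $h=h_1+h_2$. Put $h^*=h$ if $X$ is non-lattice, and $h^*=\delta(\lfloor h/\delta\rfloor+1)$ if $X$ is lattice with maximal span $\delta$. Define
$$\lambda=\frac1{h^*}\ln\frac{\tau}{1-\tau},\qquad
H=\begin{cases}\mathrm E(Xe^{\lambda X})/\mathrm Ee^{\lambda X},&\text{if }\mathrm E(X^+e^{\lambda X})<\infty,\\ +\infty,&\text{otherwise.}\end{cases}\tag{2.1}$$

In some log-concave cases, $\nu_n$ can be read off from the first-order condition.

(1) If $X\sim Normal(\mu,\sigma^2)$, then $\nu_n=n(\mu+\lambda\sigma^2)+(h_1-h_2)/2$.

(2) If $X\sim Gamma(\alpha,\beta)$ with rate $\beta>\lambda$, and $n\alpha>1$, then $\nu_n=h_1+h/[\exp\{h(\beta-\lambda)/(n\alpha-1)\}-1]$.

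(3) If $X\sim Poisson(m)$ and $h<1$, then $\nu_n=nm\tau/(1-\tau)+O(1)$.

In each case $\nu_n/n\to H$. In general $R_n$ may be discontinuous and have many local minima, but the conclusion persists.

**Theorem 1.** *Let $X$ have any non-degenerate distribution.*

*(i) If $\tau>1/2$, then $\nu_n/n\to H$ in $(-\infty,+\infty]$.*

*(ii) If $\tau=1/2$ and $\mathrm E|X|<\infty$, then $\nu_n/n\to\mathrm EX$.*

For risks with a bounded density there is a finer statement. It contains no term of order $\sqrt n$.

**Theorem 2.** *Suppose that $X$ has a bounded density and that $\Lambda$ is finite in a neighbourhood of $\lambda$. Then*
$$\nu_n=n\Lambda'(\lambda)-\frac{\Lambda'''(\lambda)}{2\Lambda''(\lambda)}+\frac{h_1-h_2}{2}+O(n^{-1}).$$

**Remark 1:** At $\tau=1/2$, the second term is the classical displacement of the mode from the mean (Haldane, 1942; Hall, 1980).

**Remark 2:** Yu, Jiang and Ng (2023) ask how modiles relate to doubly truncated risk measures. If $\tau>1/2$ and $H<\infty$, exchangeability and Theorem 1 give
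$$\mathrm E(X_1\mid \nu_n-h_1\le S_n\le\nu_n+h_2)\to H .$$
So capital allocation by the doubly truncated expectation over the modile range is asymptotically Esscher pricing.

## 3. Conservativeness for skewed and heavy-tailed distributions

Suppose that $\mathrm E|X|<\infty$. Then $S_n/n\to\mathrm EX$ in $L^1$. Hence the quantile and the expectile of $S_n$ at any fixed level are $n\mathrm EX+o(n)$. On the other hand, $H>\mathrm EX$ when $\lambda>0$. This gives the following comparison.

**Corollary 1.** *Let $X$ be integrable and non-degenerate, $\tau>1/2$ and $\tau'\in(0,1)$. There is $c>0$ such that, for all large $n$, the $\tau$th modile of $S_n$ exceeds its $\tau'$th quantile and $\tau'$th expectile by at least $cn$. If $\mathrm Ee^{sX}=\infty$ for all $s>0$, then $\nu_n/n\to+\infty$.*

Thus a modile at level $0.51$ eventually requires more capital than a quantile at level $0.999$. For Pareto or lognormal risks it has no finite limit per risk at any level above $1/2$.

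Yu, Jiang and Ng (2023) call modiles conservative in the sense of being *closer to the centre* than quantiles. Corollary 1 shows that the opposite holds for large portfolios.

Even for one Pareto risk, global minimisation matters. If $F(y)=1-y^{-\alpha}$ for $y\geq1$, the density ratio $f(t+h)/f(t)$ increases on the support. A root of the first-order condition there is therefore a local maximum of the expected loss. Moreover, $P(X>t+h)\ge(1+h)^{-\alpha}P(X\ge t)$ for all $t$. By (A.4) below, the modile is $+\infty$ once $\tau/(1-\tau)>(1+h)^\alpha$.

## 4. Asymptotic property of general bowl-shaped losses

Call $\rho:\mathbb R\to[0,\infty)$ *bowl-shaped* if:

- it is lower semicontinuous, and continuous at $0$ with $\rho(0)=0$;
- it is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$;
- it does not vanish identically on either half-line.

In this section $\rho$ is bowl-shaped and $\rho(u)\le Ce^{C|u|}$ for some $C$. There are measures $\mu_+$ on $(0,\infty)$ and $\mu_-$ on $(-\infty,0)$ with $\rho(z)=\mu_+((0,z))$ for $z>0$ and $\rho(z)=\mu_-((z,0))$ for $z<0$. Put
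$$L_\pm(s)=\int e^{-su}\mu_\pm(du)\in(0,\infty],$$
$$a=\inf\{s:L_+(s)<L_-(s)\},\qquad b=\sup\{s:L_-(s)<L_+(s)\}.\tag{4.1}$$

The function $L_+$ decreases from $\infty$ to $0$, and $L_-$ increases from $0$ to $\infty$. Each is strictly monotone where finite. Hence $-\infty<b\le a<\infty$.

If $b<a$, then $L_+=L_-$ on $(b,a)$, and strict monotonicity forces both to be infinite there. Then $a$ and $b$ are the abscissae of convergence, so
$$\limsup_{k\to\infty}\frac{\ln\mu_+([k,k+1))}{k}=a,\qquad \limsup_{k\to\infty}\frac{\ln\mu_-((-k-1,-k])}{k}=-b.\tag{4.2}$$
In this case, call an increasing sequence of integers $k_j$ *full* for $\mu_+$ (or $\mu_-$) if the corresponding quotient in (4.2) tends to its upper limit along $k_j$.

We now allow dependent portfolios $S_n$, subject to two conditions.

**(P1)** $S_n=Z_n+W_1+\dots+W_{m_n}$, where $W_1,W_2,\dots$ are i.i.d. and non-lattice, $Z_n$ is independent of $(W_1,\dots,W_{m_n})$, and $\liminf m_n/n>0$.

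**(P2)** $\Lambda(s)=\lim n^{-1}\ln\mathrm Ee^{sS_n}$ exists, and is finite and differentiable, on an open interval $J$ containing $0$, $a$ and $b$.

The risks that make up $Z_n$ may be dependent and heterogeneous. Non-lattice i.i.d. sums with $\Lambda$ finite on $J$ satisfy both conditions. Define
$$D=\frac{\Lambda(a)-\Lambda(b)}{a-b}\ \text{ if } b<a,\qquad D=\Lambda'(a)\ \text{ if }b=a.$$

**Theorem 3.** *For every bowl-shaped loss of at most exponential growth and every portfolio satisfying (P1) and (P2),*
$$\Lambda'(b)\le\liminf_{n\to\infty}\frac{\nu_n}{n}\le D\le\limsup_{n\to\infty}\frac{\nu_n}{n}\le\Lambda'(a).$$
*In particular, if $\nu_n/n$ converges, its limit is $D$. It always converges when $a=b$.*

**Theorem 4.** *For a bowl-shaped loss of at most exponential growth, the following are equivalent.*

*(i) $\nu_n/n\to D$ for every portfolio satisfying (P1) and (P2) and every choice of minimisers.*

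*(ii) For every i.i.d. portfolio in which $X$ is a mixture of two normal laws with equal variances, $\nu_n/n$ converges for some choice of minimisers.*

*(iii) Either $a=b$, or each of $\mu_+$ and $\mu_-$ has a full sequence with $k_{j+1}/k_j\to1$.*

**Remark 3:** If $\rho$ is bounded, or merely $\rho(u)\le e^{o(|u|)}$, then $L_+(s)<\infty$ for $s>0$ and $L_-(s)<\infty$ for $s<0$. Hence $a=b$, and the limit is an Esscher premium. For quantiles and expectiles $a=b=0$. For (1.2), $a=b=h^{-1}\ln\{\tau/(1-\tau)\}$.

**Remark 4:** Every pair $b\le a$ occurs. Modiles give the pairs with $a=b$. For $b<a$, the loss $\rho(u)=\int_0^u(e^{av}-e^{bv})\,dv$ gives $\nu_n=nD$ exactly for i.i.d. sums.

The limits themselves are known objects. The number $e^D$ is a Gini mean of $e^X$, and $D$ is a mixture of Esscher premiums (compare Goovaerts et al., 2004). Convex losses have $b\le0\le a$, and then $D$ is one of the monotone additive statistics of Mu et al. (2024). Theorem 3 says that no other limits arise in this class.

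**Remark 5:** The minimiser per risk tends to the mean for all non-lattice i.i.d. risks with all exponential moments if and only if $a=b=0$. For necessity, normal risks force $b=-a$. Adding an independent Poisson variable then forces $\sinh a=a$.

## 5. Numerical example

Let $X$ be exponential with mean one and $h_1=h_2=1$. If $\lambda<1$ and $n\ge2$, case (2) of Section 2 gives $\nu_n=\coth\{(1-\lambda)/(n-1)\}$. If $\lambda>1$, then $\nu_n=+\infty$, because the hazard rate of $S_n$ is at most one. Table 1 shows the modiles separating from a high quantile at moderate $n$.

Table 1: Modiles and the 0.99-quantile of $S_n$, divided by $n$.

| $n$ | modile, $\tau=0.6$ | modile, $\tau=0.8$ | modile, $\tau=0.9$ | quantile |
|---|---|---|---|---|
| 10 | 1.132 | 2.934 | $\infty$ | 1.878 |
| 100 | 1.242 | 3.226 | $\infty$ | 1.247 |
| 1000 | 1.253 | 3.256 | $\infty$ | 1.075 |
| limit | 1.254 | 3.259 | $\infty$ | 1 |

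## 6. Discussion

To first order, the level and the window of a modile act on a large i.i.d. portfolio only through $\lambda$, which plays the part of a risk aversion coefficient. Conversely, the Esscher principle arises from minimising a bounded loss, with no exponential weight assumed at the outset.

It is essential that the loss is fixed in monetary units. In the normal case, a window proportional to $\sqrt n$ brings the loading back to order $\sqrt n$. Theorem 1 gives no rate of convergence. Losses of super-exponential growth and multivariate modiles are not treated here.

## Appendix A. Proof of main results

Two ratio estimates are used throughout. Estimates of this kind for i.i.d. sums go back to Chung and Erdős (1951) and Stone (1967). Extracting a two-point component is also a standard device (McDonald, 1979). We give proofs because we need an extra summand and a dominating bound.

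Let $W_i$ be i.i.d. and non-degenerate. Let $G$ be the closed subgroup of $\mathbb R$ generated by the differences of points in their support. Thus $G=\mathbb R$ in the non-lattice case.

**Lemma 1.** *For $d\in G$ and $\varepsilon,\eta>0$ there are $c>0$ and $m_0$ with the following property. If $m\ge m_0$, $Z$ is independent of $(W_1,\dots,W_m)$ and $S=Z+W_1+\dots+W_m$, then for every interval $U$,*
$$P(S\in U)\le(1+\varepsilon)P(S\in U+d+[-\eta,\eta])+e^{-cm}.$$

**Proof.** By conditioning, take $Z=0$. The set of $d$ for which the assertion holds for all $\varepsilon,\eta$ is closed, and is closed under addition. So it suffices to treat $d=y_1-y_0$ with $y_0,y_1$ in the support.

Let $F_i$ be the law of $W_1$ given $|W_1-y_i|\le\eta/2$. For small $\beta>0$, the law of $W_1$ is $\beta F_0+\beta F_1+(1-2\beta)F_2$ for some law $F_2$. Generate each summand by first drawing its type. Let $N_0,N_1$ be the numbers of summands of types $0$ and $1$, with joint probabilities $\pi(i,j)$. For $i\ge1$,
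$$\pi(i,j)=\frac{j+1}{i}\,\pi(i-1,j+1).$$
Replacing one summand of type $0$ by one of type $1$ couples the corresponding conditional laws of $S$. It increases $S$ by an amount in $[d-\eta,d+\eta]$. Outside an event of exponentially small probability, $N_1+1\le(1+\varepsilon)N_0$. Summing over the pairs $(i,j)$ that satisfy this inequality proves the lemma. ∎

Write $P_s$ for the probability with density $e^{sS_n}/\mathrm Ee^{sS_n}$. The next lemma covers two settings. In the first, (P1) holds and $\ell$ is Lebesgue measure. In the second, $S_n$ is an integer-valued i.i.d. sum with $G=\mathbb Z$, the $t_n$ are integers and $\ell$ is counting measure on $\mathbb Z$. The lemma also holds along subsequences, with the same proof.

**Lemma 2.** *Suppose that $\mathrm Ee^{sS_n}<\infty$ and that $P_s(|S_n-t_n|\le\varepsilon n)=e^{-o(n)}$ for every $\varepsilon>0$. Then there are numbers $c_n=e^{-st_n+o(n)}\mathrm Ee^{sS_n}$ such that, for every bounded interval $U$,*
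$$c_n^{-1}P(S_n-t_n\in U)\to\int_Ue^{-su}\,\ell(du).\tag{A.1}$$
*For each $\varepsilon>0$ there is $C$ such that, for all large $n$ and all $u\in\mathbb R$,*
$$P(u\le S_n-t_n\le u+1)\le Cc_ne^{-su+\varepsilon|u|}.\tag{A.2}$$
*Consequently, if $s>0$, then (A.1) holds for every interval that is bounded below.*

**Proof.** Tilting preserves independence and supports, so Lemma 1 applies under $P_s$. For $k\in\mathbb Z$ put $p_n(k)=P_s(k\le S_n-t_n<k+1)$. Shift each half of this cell into the middle of a neighbouring cell. In the lattice case, shift its single point. Lemma 1 gives $c>0$ such that, for large $n$ and all $k$,
$$p_n(k)\le3p_n(k\pm1)+2e^{-cn}.\tag{A.3}$$
Hence $p_n(k\pm1)\ge p_n(k)/4$ whenever $p_n(k)\ge8e^{-cn}$.

Take $\varepsilon<c/\ln4$. By hypothesis, some cell with $|k|\le\varepsilon n+1$ has mass $e^{-o(n)}$. Moving from it to $0$ one step at a time gives $p_n(0)\ge4^{-\varepsilon n}e^{-o(n)}$. Since $\varepsilon$ can be arbitrarily small, $p_n(0)=e^{-o(n)}$.

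Now let $k_n$ be any integers with $p_n(k_n)=e^{-o(n)}$. By (A.3), the measures
$$\Gamma_n(\cdot)=P_s(S_n-t_n-k_n\in\cdot\,)/p_n(k_n)$$
are bounded on each compact set. By Lemma 1, any vague limit point $\Gamma$ satisfies $\Gamma(U)\le\Gamma(U+d)$ for all compact intervals $U$ and all $d\in G$. So $\Gamma$ is $G$-invariant. It is carried by $G$, and hence is a multiple of $\ell$. As $\Gamma_n([0,1))=1$, we obtain $\Gamma_n\to\ell$. In particular, $p_n(k_n\pm1)/p_n(k_n)\to1$.

Taking $k_n=0$ and undoing the tilt gives (A.1), with $c_n=p_n(0)e^{-st_n}\mathrm Ee^{sS_n}$.

Finally, let $k_n$ maximise $p_n(k)e^{-\varepsilon|k|}$. Then $p_n(k_n)\ge p_n(0)=e^{-o(n)}$, so the neighbouring ratios tend to one. If $n$ is large and $k_n\ne0$, a step towards $0$ would increase the product. Therefore $p_n(k)\le p_n(0)e^{\varepsilon|k|}$ for all $k$, which gives (A.2). ∎

**Proof of Theorem 1.** In the lattice case, an affine change of variable makes $X$ integer-valued with $G=\mathbb Z$. Put $r=\tau/(1-\tau)=e^{\lambda h^*}$. Then
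$$R_n(t+h_1)=(1-\tau)\{1-g_n(t)\},\qquad g_n(t)=P(S_n\ge t)-rP(S_n>t+h),\tag{A.4}$$
with $g_n(+\infty)=0$ and $g_n(-\infty)=1-r$. So $t_n=\nu_n-h_1$ maximises $g_n$. In the lattice case $g_n(t)\le g_n(\lceil t\rceil)$, so we may replace a finite $t_n$ by $\lceil t_n\rceil$.

*Lower bound in (i).* We use Cramér's theorem in the following form, which needs no moment assumption (Cerf and Petit, 2011). For every real $y$,
$$n^{-1}\ln P(S_n\ge ny)\to-I_+(y),\qquad I_+(y)=\sup_{s\ge0}\{sy-\Lambda(s)\}.$$

For $y<H$, the supremum is attained at some $s\in[0,\lambda)$. Indeed, $sy-\Lambda(s)$ is concave and upper semicontinuous. Either it equals $-\infty$ on $[\lambda,\infty)$, or its left derivative at $\lambda$ is $y-H<0$. Thus $I_+$ is finite and convex on $(-\infty,H)$, and so continuous there.

We have $g_n(t_n)\ge g_n(+\infty)=0$, so $t_n\neq-\infty$. Suppose that $t_n/n\to x\in[-\infty,H)$ along a subsequence. If $x$ is finite, let $s\in[0,\lambda)$ attain $I_+(x)$. By monotonicity and continuity,
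$$P(S_n\ge t_n)=\exp\{n\Lambda(s)-st_n+o(n)\}.\tag{A.5}$$
If $x=-\infty$, then (A.5) holds with $s=0$, because $P(S_n\ge ny)\ge P(X\ge y)^n$ for every $y$.

We claim that
$$P(S_n>t_n+h)/P(S_n\ge t_n)\to e^{-sh^*}.$$
For $s=0$ this follows from (A.5) and Lemma 1, with $U=[t_n,\infty)$ and $d-\eta>h$. For $s>0$, (A.5) says that $\mathrm E_s\{e^{-s(S_n-t_n)};S_n\ge t_n\}=e^{-o(n)}$. Hence
$$P_s(0\le S_n-t_n\le\varepsilon n)\ge e^{-o(n)}-e^{-s\varepsilon n},$$
and Lemma 2 gives the claim.

Since $re^{-sh^*}>1$, the claim implies $g_n(t_n)<0$ for large $n$ in the subsequence, a contradiction. Thus $\liminf t_n/n\ge H$.

*Upper bound in (i).* Assume $H<\infty$, and put $\gamma_n(t)=\mathrm E_\lambda\{e^{-\lambda(S_n-t)};S_n\ge t\}$. For $t\in G$,
$$g_n(t)\ge P(S_n\ge t)-rP(S_n\ge t+h^*)=e^{n\Lambda(\lambda)-\lambda t}\{\gamma_n(t)-\gamma_n(t+h^*)\}.$$

Under $P_\lambda$ the summands have mean $H$. So there are numbers $1\le w_n=o(n)$ with $P_\lambda(|S_n-nH|\le w_n)\ge1/2$. By the pigeonhole principle, some integer $u_n=nH+O(w_n)$ satisfies $\gamma_n(u_n)\ge e^{-\lambda}/(8w_n)$. Summing a geometric series inside the expectation gives
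$$\sum_{k\ge0}\gamma_n(u_n+kh^*)\le\frac r{r-1}.$$
Hence $\gamma_n(u_n+kh^*)\le\gamma_n(u_n)/2$ for some $k=O(w_n)$. One of the preceding steps has a drop of at least $c/w_n^2$, for a constant $c>0$. This step occurs at a point $t=nH+o(n)$ of $G$. Therefore
$$e^{n\Lambda(\lambda)-\lambda nH-o(n)}\le g_n(t_n)\le P(S_n\ge t_n)\le e^{n\Lambda(\lambda)-\lambda t_n},$$
and so $t_n\le nH+o(n)$.

*Proof of (ii).* Now $g_n(t)=P(t\le S_n\le t+h)$. By the weak law of large numbers, $Q_n=g_n(t_n)\ge c/n$. Lemma 2 with $s=0$ gives $g_{n-1}(t_{n-1}-y)/Q_{n-1}\to1$ for each $y\in G$. Since $Q_n\ge\mathrm Eg_{n-1}(t_{n-1}-X)$, Fatou's lemma yields $\limsup Q_{n-1}/Q_n\le1$.

Given $t_n\le S_n\le t_n+h$, the law of $X_1$ has density $\chi_n(y)=g_{n-1}(t_n-y)/Q_n$ with respect to the law of $X$. We have $\sup\chi_n\le1+o(1)$ and $\mathrm E\chi_n(X)=1$. So $\chi_n(X)\to1$ boundedly in probability, and $\mathrm E\{X\chi_n(X)\}\to\mathrm EX$. By exchangeability, $\mathrm E\{X\chi_n(X)\}$ lies in $[t_n/n,(t_n+h)/n]$. ∎

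**Proof of Theorem 2.** Let $f$ be the density of $X$. For small $\eta>0$ and $s$ near $\lambda$,
$$\int\{e^{sy}f(y)\}^{1+\eta}dy\le\|f\|_\infty^\eta\, e^{\Lambda((1+\eta)s)}.$$
By the Hausdorff–Young inequality, the tilted characteristic functions are bounded in $L^{1+1/\eta}$. Under this condition, the density $f_n$ of $S_n$ has the saddlepoint expansion (Daniels, 1954; Jensen, 1995, Chapter 2)
$$f_n(nx)=\frac{e^{n\{\Lambda(s)-sx\}}}{\sqrt{2\pi n\Lambda''(s)}}\Big\{1+\frac{\beta(s)}n+O(n^{-2})\Big\},\qquad x=\Lambda'(s),$$
uniformly for $s$ near $\lambda$, where $\beta$ is smooth.

By Theorem 1, we can write $t_n+h/2=n\Lambda'(s_n)$ with $s_n\to\lambda$. As $f_n$ is continuous for $n\ge2$, the maximiser of $g_n$ satisfies $f_n(t_n)=e^{\lambda h}f_n(t_n+h)$. Take logarithms and expand about the midpoint, using $ds/dx=1/\Lambda''(s)$. This gives
$$\lambda=s_n+\frac{\Lambda'''(s_n)}{2n\Lambda''(s_n)^2}+O(n^{-2}).$$
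Solve for $s_n$ and substitute into $\nu_n=n\Lambda'(s_n)+(h_1-h_2)/2$. ∎

**Proof of Theorem 3.** By (P1), $n^{-1}\ln \mathrm Ee^{sS_n}$ is a convex function plus $m_n/n$ times a fixed strictly convex function. So $\Lambda$ is strictly convex on $J$, and $\Lambda'$ is continuous and strictly increasing. For $x=\Lambda'(s)$ put $I(x)=sx-\Lambda(s)$, so that $I'(x)=s$.

Chernoff's inequality and (P2) show that $S_n/n\to\Lambda'(s)$ in $P_s$-probability. Thus Lemma 2 applies whenever $t_n/n\to\Lambda'(s)$. Since the sequence $t_n$ is arbitrary,
$$P(y\le S_n\le y+1)=e^{-nI(y/n)+o(n)}\tag{A.6}$$
uniformly for $y/n$ in compact subsets of $\Lambda'(J)$. The same holds with either endpoint omitted. We also have, for all $y$,
$$P(y\le S_n\le y+1)\le e^{|s|-sy}\,\mathrm Ee^{sS_n}.\tag{A.7}$$

By Fubini's theorem,
$$R_n(t)=\int P(S_n>t+u)\,\mu_+(du)+\int P(S_n<t+u)\,\mu_-(du).$$
This is finite for real $t$ and large $n$, by Chernoff's inequality with exponents in $J$ above $\max(a,0)$ and below $\min(b,0)$. Hence $R_n(t+1)-R_n(t)=B_n(t)-A_n(t)$, where
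$$A_n(t)=\int P(u<S_n-t\le u+1)\,\mu_+(du),\qquad B_n(t)=\int P(u\le S_n-t<u+1)\,\mu_-(du).$$
A finite minimiser therefore satisfies
$$A_n(\nu_n)\le B_n(\nu_n),\qquad B_n(\nu_n-1)\le A_n(\nu_n-1).\tag{A.8}$$
Reflecting $S_n$ and $\rho$ replaces $(a,b)$ by $(-b,-a)$. So it suffices to prove the two inequalities for the upper limit.

*Step 1: $\limsup\nu_n/n\le\Lambda'(a)$.* Suppose that $\nu_n/n\to x\in(\Lambda'(a),\infty]$ along a subsequence.

First let $x=\Lambda'(s)$ with $s\in J$, so that $s>a$. Apply Lemma 2 at $t_n=\nu_n-1$, and put $\zeta=\int_0^1e^{-sv}dv$. Choose $\varepsilon<s-a$ in (A.2), so that $L_+(s-\varepsilon)<\infty$. Dominated convergence and Fatou's lemma give
$$\lim A_n(t_n)/c_n=\zeta L_+(s)<\zeta L_-(s)\le\liminf B_n(t_n)/c_n .$$
This contradicts (A.8).

Otherwise $x\ge\sup\Lambda'(J)$. Choose $s\in J$ with $s>\max(a,0)$ and put $t_n=n\Lambda'(s)$. Then $\nu_n-t_n\to\infty$. For large $n$, including when $\nu_n=+\infty$,
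$$R_n(\nu_n)-R_n(t_n)\ge\int P(t_n+u\le S_n<\nu_n+u)\,\mu_-(du)-\int P(S_n>t_n+u)\,\mu_+(du).$$
Divide by $c_n$. Apply Fatou's lemma to the first integral and dominated convergence to the second, with $\varepsilon<s-\max(a,0)$. The lower limit is at least $\{L_-(s)-L_+(s)\}/s>0$. This contradicts minimality.

Step 1 and its reflection prove the theorem when $a=b$.

*Step 2: $\limsup\nu_n/n\ge D$ when $b<a$.* Put $v_+=\Lambda'(a)-D>0$ and $v_-=D-\Lambda'(b)>0$. Note that
$$\Lambda(a)-aD=\Lambda(b)-bD.\tag{A.9}$$
We prove the following claim. *Suppose that, along some sequence of $n$, there are terms $k(n)$ of a full sequence for $\mu_+$ with $k(n)/n\to v_+$. Then $\liminf\nu_n/n\ge D$ along these $n$.*

If not, the reflection of Step 1 gives a subsequence with $\nu_n/n\to x\in[\Lambda'(b),D)$. Keep only $u\in[k(n),k(n)+1)$ in $A_n$ and use (A.6). This gives
$$\liminf n^{-1}\ln A_n(\nu_n)\ge av_+-I(x+v_+).$$
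On $[x+v_+,D+v_+]$ we have $I'>b$. Also $I(D+v_+)=a(D+v_+)-\Lambda(a)$. Hence, by (A.9),
$$av_+-I(x+v_+)>\Lambda(a)-aD+b(D-x)=\Lambda(b)-bx .$$
On the other hand, (A.7) gives $B_n(\nu_n)\le e^{|s|-s\nu_n}L_-(s)\,\mathrm Ee^{sS_n}$, and $L_-(s)<\infty$ for $s<b$. Letting $n\to\infty$ and then $s\uparrow b$, we get
$$\limsup n^{-1}\ln B_n(\nu_n)\le\Lambda(b)-bx.$$
This contradicts (A.8), and proves the claim.

By (4.2), a full sequence $k_j$ exists. Apply the claim with $n_j=\lfloor k_j/v_+\rfloor$. ∎

**Proof of Theorem 4.** Clearly (i) implies (ii). If $a=b$, all three statements hold by Theorem 3, so assume $b<a$.

Under (iii), the claim in Step 2 applies along all $n$, and so does its reflection. This gives (i). It remains to show that (ii) implies (iii).

*Step 1: a balance equation.* Let $X$ be as in (ii). Then $J=\Lambda'(J)=\mathbb R$, and $\nu_n/n\to D$ by Theorem 3. For integers $k\ge0$ define the deficits
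$$\Delta_+(k)=\{ak-\ln\mu_+([k,k+1))\}^+,\qquad\Delta_-(k)=\{-bk-\ln\mu_-((-k-1,-k])\}^+,$$
with values in $[0,\infty]$. By (4.2), a sequence is full exactly when the corresponding deficit is $o(k_j)$. Put
$$\phi_+(v)=I(D+v)-a(D+v)+\Lambda(a),\qquad\phi_-(v)=I(D-v)-b(D-v)+\Lambda(b).$$
These functions are convex and non-negative, and vanish only at $v_+$ and $v_-$, respectively. Let
$$M_\pm(n)=\min_{k\ge0}\{\Delta_\pm(k)+n\phi_\pm(k/n)\}.$$
Testing a fixed cell of positive mass shows that $M_\pm(n)=O(n)$. So the minimising $k$ is $O(n)$.

Let $t_n=nD+o(n)$ and fix a large $T$. By (A.7) with $s=a+2$, the part of $A_n(t_n)$ with $u\ge Tn$ is at most $L_+(a+1)e^{O(n)-Tn}$, where the $O(n)$ term does not depend on $T$. By (A.6) and (4.2), the cell $[k,k+1)$ contributes
$$\exp\{n\Lambda(a)-naD-\Delta_+(k)-n\phi_+(k/n)+o(n)\},$$
uniformly for $k\le Tn$. There are $O(n)$ such cells. The same argument applies to $B_n$, so
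$$\ln A_n(t_n)=n\{\Lambda(a)-aD\}-M_+(n)+o(n),$$
$$\ln B_n(t_n)=n\{\Lambda(b)-bD\}-M_-(n)+o(n).$$
Now (A.8) and (A.9) give
$$M_+(n)=M_-(n)+o(n).\tag{A.10}$$

*Step 2: choice of $X$.* As $v\to v_\pm$,
$$\phi_\pm(v)\sim\kappa_\pm v_\pm(v/v_\pm-1)^2,\qquad\kappa_+=\frac{v_+}{2\Lambda''(a)},\quad\kappa_-=\frac{v_-}{2\Lambda''(b)}.$$
We choose $X$ so that $\kappa_+>\kappa_-$ and $\omega=v_+/v_->1$, with $\omega$ as close to $1$ as we wish.

Let $X$ be the sum of a $Normal(0,\sigma^2)$ variable and an independent $Y\in\{0,c\}$ with $P(Y=c)/P(Y=0)=e^{-cs_0}$. Then
$$\Lambda''(s)=\sigma^2+\psi(s),\qquad\psi(s)=\tfrac14c^2\operatorname{sech}^2\{c(s-s_0)/2\},$$
$$v_+=\frac1{a-b}\int_b^a(s-b)\Lambda''(s)\,ds,\qquad v_-=\frac1{a-b}\int_b^a(a-s)\Lambda''(s)\,ds.$$
The difference $V=v_+-v_-$ does not depend on $\sigma$. Fix $s_0\in((a+b)/2,a)$. As $c\to\infty$, $\psi/c$ tends to a unit mass at $s_0$. Thus $V\to\infty$, while $\psi(a)$ and $\psi(b)$ tend to $0$. Fix $c$ with $2V/(a-b)>|\psi(a)-\psi(b)|$. As $\sigma\to\infty$,
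$$\omega=1+\frac{2V}{(a-b)\sigma^2}+O(\sigma^{-4}),\qquad\frac{\Lambda''(a)}{\Lambda''(b)}=1+\frac{\psi(a)-\psi(b)}{\sigma^2}+O(\sigma^{-4}).$$
So every large $\sigma$ works. Replacing $s_0$ by $a+b-s_0$ gives a mirror law, for which $(v_+,\kappa_+)$ and $(v_-,\kappa_-)$ are exchanged.

*Step 3: contraction of the deficits.* Fix $\kappa\in(\kappa_-,\kappa_+)$. For real $K\ge1$ put
$$e_\pm(K)=\min_{k\ge0}\{\Delta_\pm(k)/K+\kappa(k/K-1)^2\}.$$
These functions are bounded, and so is the minimising ratio $k/K$. Hence a bounded change in $K$ changes them by $o(1)$ as $K\to\infty$.

If $e_-(nv_-)$ is small enough, its minimiser has $k/n$ close to $v_-$. Since $\kappa_-<\kappa$, it follows that $M_-(n)\le nv_-e_-(nv_-)$. If $M_+(n)/n$ is small enough, its minimiser has $k/n$ close to $v_+$. Since $\kappa<\kappa_+$, it follows that $nv_+e_+(nv_+)\le M_+(n)$.

Combine these bounds with (A.10). There is $\varepsilon_0>0$ such that, as $K\to\infty$,
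$$e_-(K)\le\varepsilon_0\ \Longrightarrow\ e_+(\omega K)\le\omega^{-1}e_-(K)+o(1).$$
After reducing $\varepsilon_0$, the mirror law gives the same implication with $e_+$ and $e_-$ exchanged.

By (4.2), $\liminf_{K\to\infty}e_+(K)=0$. Choose $K_0$ with $e_+(K_0)\le\varepsilon_0$, so large that both error terms are at most $(1-\omega^{-1})\varepsilon_0$ for $K\ge K_0$. The two implications can then be applied alternately without end. Since $\omega>1$ and the errors tend to zero,
$$e_+(\omega^{2j}K_0)\to0,\qquad e_-(\omega^{2j+1}K_0)\to0 .$$
From some index on, the minimising integers form full sequences for $\mu_+$ and $\mu_-$, with consecutive ratios tending to $\omega^2$.

Finally, $\omega$ can be taken arbitrarily close to $1$. So for each $i$ and each sign there is a full sequence whose ratios are eventually below $1+1/i$ and whose deficits are eventually below $k_j/i$. Switching from the $i$th sequence to the next sufficiently far out gives a full sequence with ratios tending to $1$. This is (iii). ∎
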